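# Exact Real-Time Belief Propagation and Gromov Hyperbolicity in Bounded-Degree Sensor Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **We study sensors that repeatedly observe one phenomenon and communicate over two-way links with fixed latencies. The most a sensor can know at a given time is the posterior given all observations that have had time to reach it. On a tree, belief propagation delivers this posterior with one likelihood vector per message. We determine the families of bounded-degree networks on which it can be delivered by continuous messages of bounded dimension, for every assignment of bounded latencies. They are exactly the uniformly Gromov hyperbolic families.**

**On such networks a linear, time-invariant rule, designed from a local map alone, counts each observation once and at the earliest possible time. On any other family, the task fails for a binary Gaussian test and suitable latencies taking only two values, however close their ratio is to one. No scheme with continuous messages of bounded dimension then reproduces the MAP decisions, even with full knowledge of the network and a bounded lag. Linear schemes of bounded dimension lose an unbounded factor in error probability.**

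## I. Introduction

A sensor that must act in real time should base each decision on all the evidence that can have reached it. Flooding achieves this, but its messages grow with the network. Summaries are short, but summaries that arrive over different routes overlap, and the overlap is counted twice.

Alanyali, Venkatesh, Savas and Aeron [1] analyzed this effect for Pearl's belief propagation [14]. On a tree the algorithm is exact. On networks with loops, under a primitivity condition, it settles on a hypothesis that maximizes a weighted likelihood, with weights set by the topology. Their aim was to identify scalable schemes that find the MAP estimate, and the topologies that are suited to them. This raises a question that no analysis of a single algorithm can settle: on which topologies can *some* scalable scheme do what belief propagation does on a tree?

The control and signal processing communities have mostly relaxed the timing. Averaging and modified belief propagation recover the centralized answer in the limit [15], [18]. Finite-time methods recover it at the end of a run [9], [16]. Work on data fusion and graphical models obtains exactness from special structure, such as trees [8], 2-trees [17] or short loops [10]. Carpentiero, Scala, Matta and Sayed [4] recently identified the MAP rule on the causally available data as the limit of decentralized decision making. They computed its error asymptotics and showed that standard social learning falls short of it. We know of no earlier characterization of the networks on which bounded messages attain this limit.

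This paper gives such a characterization for bounded-degree networks, when the limit is to be attained for every assignment of bounded link latencies. The condition is Gromov hyperbolicity. It allows any number of loops, of any length. What it forbids is that two equally quick routes separate widely and then meet again.

The constructive half borrows from geometric group theory. Cannon [3] showed that geodesics in a hyperbolic group can be recognized with finite memory, and Grigorchuk and Nagnibeda [7] proved that its complete growth series is rational. The distance profiles used below, and the device of dividing by the number of predecessors, are due to Neumann and Shapiro [12]. We turn them into a message passing rule for networks without symmetry. Our main contribution is the converse, which covers nonlinear, time-varying and centrally designed schemes, and does not require the graph to have a small cut. It finds a small cut in space and time instead. As in [11], communication is measured by the number of real values sent.

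Section II states the model. Section III presents the message passing rule. Section IV proves the characterization and gives examples.

## II. Setup

Let $G=(V,E)$ be a finite connected undirected graph of sensors, and let $N(v)$ be the set of neighbors of $v$. Each link has an integer latency $\tau(v,w)=\tau(w,v)\ge1$. We write $\rho$ for hop distance and $d$ for travel time. Paths that attain them are called *shortest* and *quickest*, respectively.

An *event* is a pair $z=(v,t)$ with $v\in V$ and $t\in\{0,1,\dots\}$. At this event sensor $v$ observes $X_z$, receives the messages that are due, sends a message on each link, and makes a decision. The hypotheses are $H_1,\dots,H_M$, with prior $\pi_o$. Given $H_j$, the observations are independent with positive densities $f_j^z$. Put
$$L_z(j)=\log\big(f_j^z(X_z)/f_M^z(X_z)\big).$$
Since $L_z(M)=0$, we regard $L_z$ as a vector in $\mathbf R^{M-1}$. The single-observation problem of [1], on two-way links, is the case $\tau\equiv1$ and $L_{(v,t)}=0$ for $t>0$.

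A *causal path* is a sequence of events in which each step is a wait $(v,t)\to(v,t+1)$ or a *transmission* $(v,t)\to(w,t+\tau(v,w))$. The events from which $(v,t)$ can be reached form its past,
$$P(v,t)=\{(u,s): s\ge 0,\ s+d(u,v)\le t\}.$$
The *causal posterior* at $z$ is
$$\pi_z(H_j)\propto\pi_o(H_j)\exp\Big(\sum_{z'\in P(z)}L_{z'}(j)\Big).\tag{1}$$
No scheme has a smaller error probability at $z$ than the MAP rule for (1).

A scheme has *width* $B\ge 1$ if every message is a vector in $\mathbf R^B$, computed from the sender's observations and received messages so far. The scheme is *continuous* or *linear* if these message functions are. Some regularity is needed, since one real number can otherwise encode many. Decisions are arbitrary functions of what the sensor knows. Memory is unlimited, and all functions may depend on $G$, $\tau$, the sensor and the time.

A scheme is *MAP with lag* $C$ if each event $z=(v,t)$ has a fixed set $S(z)$ with
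$$P(v,t-C)\subseteq S(z)\subseteq P(v,t)$$
such that, for all values of the observations, the decision at $z$ is a MAP estimate given the observations in $S(z)$.

The lower bounds concern the *Gaussian test*. It has two equally likely hypotheses, under which every observation has law $\mathcal N(\theta,1)$ or $\mathcal N(-\theta,1)$, for a fixed $\theta>0$. The MAP estimate is the sign of the sum of the observations. The least possible error probability at $z$ is
$$p_z^*=Q\big(\theta\sqrt{|P(z)|}\big),$$
where $Q$ is the standard normal tail function.

To define hyperbolicity, view each link as a segment of length $\tau$. Let $\delta(G,\tau)$ be the least $\delta$ with the following property. For any points $u,v,x$ and any geodesics from $u$ to $v$ and from $u$ to $x$, the points at distance $s$ from $u$ on the two geodesics are within $\delta$ of each other whenever
$$s\le\omega:=\tfrac12\big(d(u,v)+d(u,x)-d(v,x)\big).\tag{2}$$
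Write $\delta(G)$ for the value at $\tau\equiv1$. A family of graphs is *hyperbolic* if $\delta(G)$ is bounded on it. The other usual definitions, including the four-point condition, agree with this one up to constant factors [2, Ch. III.H]. We use two known facts.

*Fact 2.1 ([2, Theorem III.H.1.9]):* For each $K$ there is a constant $c_K$ such that $\delta(G,\tau)\le c_K\,\delta(G)$ whenever $1\le\tau\le K$.

This is the invariance of hyperbolicity under a $K$-bi-Lipschitz change of metric. The dependence on $\delta(G)$ is linear by rescaling.

*Fact 2.2 (Papasoglu [13]; see also [5]):* Let a connected, possibly infinite, graph have unit-length edges. If the Hausdorff distance between two geodesics with common endpoints is uniformly bounded, the endpoints being allowed inside edges, then the graph is hyperbolic.

We need Fact 2.2 in a discrete form. A *bigon* is a pair of shortest paths $\gamma_0,\dots,\gamma_n$ and $\gamma'_0,\dots,\gamma'_n$ with $\gamma_0=\gamma_0'$ and $\rho(\gamma_n,\gamma'_n)\le1$. Its *separation* is $\max_k\rho(\gamma_k,\gamma'_k)$. Let $W(G)$ be the largest separation of a bigon in $G$. Then
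$$\text{a family on which } W(G)\text{ is bounded is hyperbolic.}\tag{3}$$

To see this, note that two shortest paths with a common start and equal or adjacent ends are at Hausdorff distance at most $W(G)+O(1)$; if their lengths differ, extend the shorter by one link. Two geodesics with common endpoints become, after partial edges are trimmed, shortest paths with equal or adjacent starts and equal or adjacent ends. Comparing both with a shortest path from the start of one to the end of the other bounds their Hausdorff distance by $2W(G)+O(1)$. Finally, join any sequence of graphs of the family into a chain by bridges. This preserves the bound and the distances within each graph, so Fact 2.2 applied to the chain gives (3).

## III. Belief Propagation with Profiles

On a tree, evidence stays on a quickest path as long as it is not returned to its sender. With loops, a sensor needs to know more about where the evidence came from. We sort evidence by the local shape of the wavefront on which it travels.

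Suppose that degrees are at most $\Delta\ge2$ and latencies are at most $K$. Fix an integer $R\ge 2K$, and let $U(v)=\{x\in V:d(v,x)\le R\}$. A *profile* at $v$ is a function $\psi:U(v)\to\mathbf Z$ such that
$$\psi(v)=0,\qquad|\psi(x)-\psi(y)|\le d(x,y).$$
A profile is determined by its increments along a spanning tree of $U(v)$. Hence there are at most $(2K+1)^{\Delta^{R+1}}$ profiles at each sensor. The *initial profile* at $v$ is $\psi_v^o=d(v,\cdot)$.

Call $\psi$ *open* toward $w\in N(v)$ if $\psi(w)=\tau(v,w)$. In that case define
$$\psi^w(x)=\min_{y\in U(v)}\{\psi(y)+d(y,x)\}-\tau(v,w),\qquad x\in U(w),\tag{4}$$
$$p(\psi,w)=\big|\{x\in N(w):\psi(x)+\tau(x,w)=\psi(w)\}\big|.$$
The function $\psi^w$ is 1-Lipschitz and vanishes at $w$, so it is a profile at $w$. The number $p(\psi,w)$ is defined because $N(w)\subseteq U(v)$, and it is positive because $x=v$ qualifies.

Sensor $v$ keeps a register $r_t^v(\psi)\in\mathbf R^{M-1}$ for each of its profiles. Its message to $w$ has one entry for each profile $\psi'$ at $w$. With messages at negative times equal to zero, the rule is
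$$r_t^v(\psi)=\mathbf 1\{\psi=\psi_v^o\}\,L_{(v,t)}+\sum_{x\in N(v)}m^{(x,v)}_{t-\tau(x,v)}(\psi),\tag{5}$$
$$m_t^{(v,w)}(\psi')=\sum_{\psi\text{ open toward }w:\ \psi^w=\psi'}\frac{r_t^v(\psi)}{p(\psi,w)}.\tag{6}$$
The sensor uses the running total $\sum_{s\le t}\sum_\psi r_s^v(\psi)$ as its log-likelihood vector.

The rule is linear and time-invariant. Its coefficients at $v$ depend only on the part of the network within travel time $3R+K$ of $v$. It needs no root, spanning tree or knowledge of the network size. Its width is at most
$$(M-1)(2K+1)^{\Delta^{R+1}}.\tag{7}$$

*Lemma 3.1:* If $R\ge\delta(G,\tau)+3K$, then the running total at every event $z$ equals $\sum_{z'\in P(z)}L_{z'}$.

Proof. By linearity it suffices to follow one observation, made at $(u,s)$. Call a walk $u=v_0,\dots,v_n$ *admitted* if, starting from $\psi_0=\psi_u^o$ and setting $\psi_{i+1}=\psi_i^{v_{i+1}}$, each $\psi_i$ with $i<n$ is open toward $v_{i+1}$. By (5)–(6) the observation travels along exactly the admitted walks. Each of them carries the fraction $\prod_{i<n}1/p(\psi_i,v_{i+1})$.

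Suppose that an admitted walk is a quickest path to $v=v_n$. We claim that
$$\psi_n(x)=d(u,x)-d(u,v)\quad\text{whenever }\rho(v,x)\le2.\tag{8}$$
Iterating (4) gives
$$\psi_n(x)+d(u,v)=\min\Big\{d(u,y_0)+\sum_{i=1}^n d(y_{i-1},y_i)\ :\ y_i\in U(v_i),\ y_n=x\Big\}.$$
The minimum is at least $d(u,x)$ by the triangle inequality.

For the reverse inequality take a quickest path $\sigma$ from $u$ to $x$. Since $d(v,x)\le2K$, the number $\omega$ in (2) is at least $d(u,v)-2K$. For $i<n$ put $s_i=\min\{d(u,v_i),\omega\}$, and let $y_i$ be the last vertex of $\sigma$ within distance $s_i$ of $u$. Then $v_i$ is within $2K$ of the point at distance $s_i$ on the walk. That point is within $\delta(G,\tau)$ of the corresponding point of $\sigma$, which is within $K$ of $y_i$. Thus $y_i\in U(v_i)$. The vertices $y_0,\dots,y_{n-1},x$ lie in this order on $\sigma$, so they give the value $d(u,x)$. This proves (8).

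By (8), $\psi_n$ is open toward $w$ if and only if appending $w$ gives a quickest path. Induction on $n$ shows that the admitted walks are exactly the quickest paths from $u$. Also by (8), $p(\psi_n,w)$ is the number of *predecessors* of $w$, meaning neighbors $x$ with $d(u,x)+\tau(x,w)=d(u,w)$.

Now start at $v$ and move repeatedly to a uniformly chosen predecessor until $u$ is reached. The probability of tracing a given quickest path is the fraction that the path carries. These fractions therefore sum to one. So the observation enters the total at $v$ with weight one, at time $s+d(u,v)$, and at no other time. □

## IV. Main Result

*Theorem 4.1:* Let $\mathcal G$ be a family of finite connected graphs of bounded degree, and fix integers $1\le a<b$. The following are equivalent.

(i) $\mathcal G$ is hyperbolic.

(ii) For every $K$ there is an $R$ such that, for all $G\in\mathcal G$ and all latencies in $\{1,\dots,K\}$, rule (5)–(6) yields the causal posterior at every event.

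(iii) There are $B$ and $C$ such that, for all $G\in\mathcal G$ and all latencies in $\{a,b\}$, some continuous scheme of width $B$ is MAP with lag $C$ for the Gaussian test.

(iv) There are $B$ and $\kappa$ such that, for all $G\in\mathcal G$ and all latencies in $\{a,b\}$, some linear scheme of width $B$ for the Gaussian test has error probability at most $\kappa p_z^*$ at every event $z$.

The converse directions follow from a quantitative bound that needs no assumption on degrees.

*Theorem 4.2:* Let $G$ contain a bigon of separation $W$. Give latency $a$ to the links of its two paths and latency $b>a$ to all other links. Consider the Gaussian test.

(a) If a continuous scheme of width $B$ is MAP with lag $C$, then
$$W<700\,B\,(C+2b)^2.$$

(b) If $W\ge6000\,b^2B$, then for every linear scheme of width $B$ there are arbitrarily late events $z$ at which the error probability is at least
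$$p_z^*\,\exp\!\Big(\frac{\theta^2W}{10^6\,bB}\Big).$$

The idea is that an observation has two arrival times, one for each side of the bigon. To avoid double counting, the sensors at the far end must resolve both. They therefore need a two-dimensional array of sums, whereas only a one-dimensional set of transmissions can deliver it on time. The next lemma makes this precise.

*Lemma 4.1:* In the setting of Theorem 4.2, let $g$ be a positive multiple of $2b$ and let $m\ge1$ be an integer with $36mg\le W$. For an event $z=(v,t)$ write $z^-=(v,t-g)$. There exist

- disjoint sets of *source* events $J_{r,s}$, $1\le r,s\le m$, each of size at least $g^2/(2b)$,
- *target* events $z_{r',s'}$, $0\le r'\le m+1$, $1\le s'\le2m$, at times at least $g$ and at sensors that host no source event, and
- a set $\mathcal T$ of at most $18mg$ transmissions,

with the following properties.

1) If $s+\min\{r,r'\}\le s'$, then $J_{r,s}\subseteq P(z^-_{r',s'})$. Otherwise $J_{r,s}\cap P(z_{r',s'})=\emptyset$.

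2) Every causal path from a source event to a target event uses a transmission in $\mathcal T$.

3) If $z$ is a target, no causal path from $z^-$ uses a transmission in $\mathcal T$.

Proof. Let the bigon be $\gamma,\gamma'$, of length $n$, with $\rho(\gamma_k,\gamma_k')=W$. Put $\Lambda=9mg$, so that $W\ge4\Lambda$.

*Lateness.* Define the height of a sensor and the lateness of an event by
$$h(x)=\rho(\gamma_0,x),\qquad \lambda(x,t)=t-a\,h(x).$$
Waiting raises $\lambda$ by one. A hop from $x$ to $y$ raises it by the *excess* $\tau(x,y)-a(h(y)-h(x))$. Forward hops along $\gamma$ or $\gamma'$ have excess zero, and we call them *free*. Every other hop has excess at least one. A hop that lowers the height has excess at least two.

Let $e(x,y)=d(x,y)-a(h(y)-h(x))$, which is the least total excess of a path from $x$ to $y$. Then
$$(x,s)\in P(y,t)\iff\lambda(x,s)+e(x,y)\le\lambda(y,t).\tag{9}$$

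*Crossing between the two paths.* For $i\le k\le j$ put
$$\alpha(i)=e(\gamma_i,\gamma_k'),\qquad\beta(j)=e(\gamma_k,\gamma'_j).$$
We have $\alpha(0)=0$, $\beta(n)\le b$ and $\alpha(k)=\beta(k)\ge aW$. A backward hop along either path has excess $2a$, so consecutive values of $\alpha$, and of $\beta$, differ by at most $2a$. We claim that
$$e(\gamma_i,\gamma_j')=\min\{\alpha(i),\beta(j)\}\quad\text{if this minimum is less than }\Lambda.\tag{10}$$

The inequality $\le$ follows by adding free hops. For the reverse, take a path from $\gamma_i$ to $\gamma'_j$ of least excess $\epsilon<\Lambda$. Let $x$ be its last vertex that lies on $\gamma\cup\gamma'$ and has height at most $k$. Let $y$ be its first vertex, at or after $x$, that lies on $\gamma\cup\gamma'$ and has height at least $k$. If $x\in\gamma'$, then $\alpha(i)\le\epsilon$. If $y\in\gamma$, then $\beta(j)\le\epsilon$.

In the remaining case $x\in\gamma\setminus\gamma'$ and $y\in\gamma'\setminus\gamma$. No vertex between them lies on either path, so this segment has no free hop and hence has at most $\epsilon$ hops. Therefore
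$$W\le(k-h(x))+\epsilon+(h(y)-k)\le2\epsilon<2\Lambda,$$
a contradiction. This proves (10).

*Sources and targets.* For $1\le r,s\le m$ let
$$J_{r,s}=\{(\gamma_i,t):\ i\le k,\ \ 3rg\le\alpha(i)<3rg+g,\ \ 3sg\le\lambda(\gamma_i,t)<3sg+g\}.$$
The function $\alpha$ climbs from $0$ to at least $4\Lambda$ in steps smaller than $2b$. So at least $g/(2b)$ indices $i$ qualify, and each contributes $g$ events.

In the same way, for $0\le r'\le m+1$ choose $j_{r'}\ge k$ with
$$3r'g\le\beta(j_{r'})<3r'g+g,$$
taking $j_0=n$. Let $z_{r',s'}$ be the event at $\gamma'_{j_{r'}}$ of lateness $3(s'+1)g-1$. All these values of $\alpha$, $\beta$ and $\lambda$ lie in $[0,\Lambda)$, and so does the lateness of each $z^-_{r',s'}$. Since $\beta(j)\ge aW-2a(j-k)$, we also have
$$j_{r'}-k>(W-\Lambda)/2\ge3\Lambda/2.\tag{11}$$
In particular, the targets are higher than all sources.

Put $\mu=s+\min\{r,r'\}$. By (10), for an event of $J_{r,s}$ and the sensor $\gamma'_{j_{r'}}$, the quantity $\lambda+e$ in (9) lies between $3\mu g$ and $3\mu g+2g-2$. If $\mu\le s'$, this is less than the lateness $3s'g+2g-1$ of $z^-_{r',s'}$. If $\mu>s'$, it exceeds the lateness of $z_{r',s'}$. This proves 1).

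*The cut.* Consider the function $\Phi=h-k-\lambda$ on events. A free hop raises $\Phi$ by exactly one. No other step raises it, since such a step raises $h$ by at most one and $\lambda$ by at least one.

Let $\mathcal T$ consist of the transmissions along free hops sent at events with $\Phi=0$ and $0\le\lambda<\Lambda$. Each value of $\lambda$ fixes the height and the time, so it contributes at most two transmissions. Thus $|\mathcal T|\le2\Lambda=18mg$.

Sources have $\Phi<0$, and targets have $\Phi>0$ by (11). Along a causal path from one to the other, $\lambda$ is nondecreasing and so stays in $[0,\Lambda)$. The step that first makes $\Phi$ positive therefore belongs to $\mathcal T$. This proves 2).

Finally, the senders of $\mathcal T$ have height less than $k+\Lambda$. By (11), a causal path from $z^-$ to such a sender descends by more than $\Lambda/2$. Its lateness then exceeds $\Lambda$, which proves 3). □

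*Proof of Theorem 4.2.* We first draw two consequences of the lemma. Let $J$ be the set of all source events, and let $A_{r',s'}\in\mathbf R^J$ be the indicator of $J\cap P(z_{r',s'})$. By 1), the difference $A_{r-1,r+s-1}-A_{r,r+s-1}$ is the indicator of $\bigcup_{q\ge r}J_{q,s}$. Hence
$$\mathbf 1_{J_{r,s}}=A_{r-1,r+s-1}-A_{r,r+s-1}-A_{r,r+s}+A_{r+1,r+s}.\tag{12}$$

Next, everything known at a target $z$ is a function of the messages carried by $\mathcal T$ and the observations outside $J$. To see this, consider the events from which $z$ can be reached without using $\mathcal T$. By 2), none of them is a source. Every step into such an event either belongs to $\mathcal T$ or starts at another such event. The assertion follows by induction on time. For a linear scheme the function is linear.

(a) Suppose that $W\ge700B(C+2b)^2$. Let $g$ be the least positive multiple of $2b$ with $g\ge C$, and let $m=19gB$. Since $g\le C+2b$, we have $36mg=684g^2B\le W$, so the lemma applies.

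Let the source observations form a vector $x\in\mathbf R^J$ that is constant on each $J_{r,s}$. Such vectors make up a space of dimension $m^2$. Set all other observations to zero, and let $F(x)$ be the list of messages carried by $\mathcal T$. The map $F$ is continuous and has at most $18mgB$ coordinates.

Fix a target $z=z_{r',s'}$ and change the observation at $z^-$ to $\xi$. By 3), this leaves $F(x)$ unchanged, so the decision at $z$ is a function of $F(x)$ and $\xi$. On the other hand, $P(z^-)\subseteq S(z)\subseteq P(z)$ because $g\ge C$. By 1), the decision is the sign of $\xi+\langle A_{r',s'},x\rangle$ whenever this number is nonzero.

As $\xi$ is arbitrary, $F(x)$ determines $\langle A_{r',s'},x\rangle$. This holds for every target, so $F(x)$ determines $x$ by (12). Thus $F$ is a continuous injection. Invariance of domain gives $m^2\le18mgB$, which contradicts $m=19gB$.

(b) In a linear scheme, the linear forms in the observations that are known at $z$ make up a subspace $\mathcal L_z\subseteq\mathbf R^{P(z)}$. Let $D_z$ be the squared distance from the all-ones vector to $\mathcal L_z$. The best decision based on these forms has error probability $Q(\theta\sqrt{|P(z)|-D_z})$. Since $Q(y)e^{y^2/2}$ decreases on $[0,\infty)$, the error probability at $z$ is at least
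$$p_z^*\exp(\theta^2D_z/2).\tag{13}$$

Let $g$ be the largest multiple of $2b$ with $1296g^2B\le W$. It is positive by hypothesis, and maximality gives $g^2>W/(5184B)$. Apply the lemma with $m=36gB$.

Let $\mathcal M\subseteq\mathbf R^J$ be spanned by the restrictions to $J$ of the forms carried by $\mathcal T$. Then $\dim\mathcal M\le18mgB=m^2/2$. Every form known at a target restricts to an element of $\mathcal M$, so
$$\operatorname{dist}(A_{r',s'},\mathcal M)^2\le D_{z_{r',s'}}.$$

The $m^2$ normalized indicators of the sets $J_{r,s}$ are orthonormal. The squared lengths of their projections on $\mathcal M$ therefore sum to at most $m^2/2$. Hence some $(r,s)$ satisfies
$$\operatorname{dist}(\mathbf 1_{J_{r,s}},\mathcal M)^2\ge\frac{|J_{r,s}|}{2}\ge\frac{g^2}{4b}.$$
By (12), one of the four targets appearing there has
$$D_z\ge\frac{g^2}{64b}>\frac{W}{331776\,bB}.$$
Together with (13), this gives the stated bound. The configuration of the lemma can be translated forward in time, so such events occur arbitrarily late. □

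*Proof of Theorem 4.1.* Assume (i), with $\delta(G)\le\delta$ on $\mathcal G$. Fact 2.1 and Lemma 3.1 give (ii) with $R=\lceil c_K\delta\rceil+3K$.

In the Gaussian test $L_z$ is linear in $X_z$. So (ii), with $K=b$ and the width bound (7), gives (iii) with $C=0$ and (iv) with $\kappa=1$.

Each of (iii) and (iv) bounds $W(G)$ on $\mathcal G$ by Theorem 4.2. By (3), each implies (i). □

We now return to the single-observation problem of [1]. On a hyperbolic network, rule (5)–(6) gives sensor $v$ the centralized posterior at time $\max_u d(u,v)$. All sensors therefore agree on the MAP estimate as soon as the latencies permit. Conversely, consider a linear time-invariant recursion, such as belief propagation in logarithmic form, whose output at every $(v,t)$ is $\sum_{d(u,v)\le t}L_{(u,0)}$. By superposition it also handles repeated observations, with the same width. For such recursions the characterization thus holds with a single observation per sensor as well.

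*Example 4.1:* (Trees and ringed trees) On a tree every sensor has one predecessor for each source. Summing (6) over profiles and over time recovers the logarithmic messages of belief propagation. Now take a complete binary tree and join the sensors of each level in a ring, from left to right. These networks have arbitrarily long chordless cycles, yet they form a hyperbolic family [6]. Rule (5)–(6) is exact on them with a width that does not depend on their size. □

*Example 4.2:* (Rings) On a ring, belief propagation eventually finds the MAP estimate when it is unique [1]. Real-time optimality is much more costly. A ring with an even number $N$ of sensors is itself a bigon, of separation at least $N/2-1$. Theorem 4.2 with $a=1$ and $b=2$ shows that, with unit latencies,
$$B(C+4)^2>(N/2-1)/700.$$
At zero lag, flooding is thus optimal up to a constant factor.

The dependence on the lag is also sharp. Let $c$ divide $N$. Split the ring into arcs of $c$ sensors, and time into frames of length $c$. After each frame, every arc gathers its sum at one of its sensors and sends it halfway around the ring in both directions. Arc number $q$ launches these sums so that time minus position in the clockwise direction, and time plus position in the other, are congruent to $q$ modulo $c$. This scheme has lag at most $4c$ and width at most $\lceil N/c^2\rceil+1$. □

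*Example 4.3:* (Grids and tori) On an $n\times n$ grid with unit latencies, run belief propagation along the rows and feed the increments of its output to belief propagation along the columns. This gives the causal posterior with width one for a binary test. Yet the boundary of the grid is a bigon of separation $2(n-1)$. If the boundary links have latency $100$ and the others $101$, Theorem 4.2 forces width $\Omega(n)$ at any fixed lag. The same bound holds for suitable latencies on the torus, which is the symmetric example of [1]. So the quantifier over latencies in Theorem 4.1 cannot be dropped.

The bad assignments are not exceptional. Properties 1)–3) of Lemma 4.1 concern causal paths of bounded duration, so they depend only on the latencies near the bigon. Fix $B$ and $C$, and give each link latency $a$ or $b$ by an independent fair coin. With probability tending to one as $n\to\infty$, the required pattern appears around some square of sufficient fixed size. No continuous scheme of width $B$ is then MAP with lag $C$. □

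*Example 4.4:* (Size of the messages) For fixed $K$ and $\Delta$, the bound (7) is doubly exponential in $\delta(G)$. At zero lag this growth is unavoidable.

Let $k\ge2$ be a power of two. Let $T$ consist of two complete binary trees of depth $k$ whose roots are joined by an edge. On each side, label a leaf by the set $A\subseteq\{1,\dots,k\}$ of steps at which the path from its root turns left. Take copies $T_1,\dots,T_k$ of $T$. For each vertex of $T$, add a complete binary tree whose leaves are the $k$ copies of that vertex. The resulting graph $G$ has degree at most four. Projection onto $T$ changes hop distances by at most $2\log_2k$, so $\delta(G)=O(\log k)$ by the four-point condition.

In $T_i$, give latency two to the right turns at step $i$, on both sides. Give latency one to all other links. Let $u_A$ and $w_{A'}$ be the roots of the added trees at leaves on opposite sides, and put $t=2\log_2k+2k+1$. A path of duration $t$ between them must stay in one copy $T_i$ and avoid its slow links. Hence
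$$(u_A,0)\in P(w_{A'},t)\iff A\cap A'\ne\emptyset.$$
Every such causal path crosses one of the $k$ central links at time $\log_2k+k$.

The matrix $[\mathbf 1\{A\cap A'=\emptyset\}]$ is a Kronecker power of an invertible $2\times2$ matrix, so its complement has rank at least $2^k-1$. Let the observations at the events $(u_A,0)$ range over a subspace of that dimension on which the complement is injective. The proof of Theorem 4.2(a), with $\xi$ placed at the target itself, shows that a continuous scheme that is MAP with zero lag has width at least $(2^k-1)/k$. □

## V. Conclusion

For networks of bounded degree, bounded continuous messages can keep every sensor optimally informed, under all bounded latencies, exactly when the networks are hyperbolic. In that case a local linear rule suffices. Otherwise central design, nonlinear processing and a bounded lag do not help. Double counting on such networks reflects a limit on communication that every scheme of this kind must face.

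The lower bounds concern optimality at all times. They do not preclude eventual agreement, which a spanning tree always provides. We have not characterized the networks that are tractable for one prescribed latency assignment, or those of unbounded degree. It is also open whether the bound on error probability extends to nonlinear schemes with quantized messages.
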